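# Near-Optimal Bipartite Network Embedding and Its Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bipartite network embedding (BNE) assigns short vectors to the nodes of a weighted bipartite graph. The GEBE objective of Yang, Shi, Huang and Xiao asks these vectors to preserve multi-hop proximity by dot products and multi-hop similarity by cosines. Their main theorem states a loss bound for an eigenvector solution, but does not compare that loss with the optimum. We show that the ratio is unbounded.

This paper presents SplitBE, a randomized algorithm that competes with the best $k$-dimensional embedding. Its loss is within a factor 160 of that optimum in dimension $2k$, and within a factor $1+\epsilon$ in dimension $3k$, up to an additive error $\eta$. For fixed $k,\epsilon,\eta$ and maximum path length, it uses a nearly linear number of arithmetic operations. The additive error can be removed in polynomial time. We also prove that doubling the dimension is necessary under the Unique Games Conjecture. For every fixed finite path length, every $c<2$ and every $\delta>0$, approximation within a factor $n^{1-\delta}$ in dimension $ck$ is then NP-hard, where $n$ counts the nodes on the side whose cosines are fitted. For $c<4-2\sqrt2$, including $c=1$, the hardness is unconditional.

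**Keywords:** Bipartite Graphs; Network Embedding; Approximation Algorithms; Hardness of Approximation

## 1 INTRODUCTION

Recommendation and link prediction systems often represent users and items by low-dimensional vectors. Dot products of these vectors score user–item pairs, while cosines compare users with one another. Yang et al. [1] combine both uses in one least-squares objective. Their algorithms, GEBE and GEBE$^p$, build embeddings from the leading eigenvectors of a matrix of weighted path counts.

The support for this choice is [1, Theorem 3.1], which states an upper bound on the loss of the eigenvector solution. Their later theorems concern how accurately that solution is computed. None of these results relates the loss to the best achievable loss, and we know of no later work that does. In fact, the eigenvector solution can be worse than the optimum by any factor, even when given many more dimensions. The stated bound also fails on a union of stars (Proposition 2.1).

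We replace that theorem with a guarantee relative to the optimum. Cosines barely notice a block of very small coordinates, whereas dot products can recover the block if the opposite side is scaled up. The two parts of the objective can therefore be fitted separately and concatenated. This doubles the dimension, and we show that the doubling cannot be avoided in the worst case.

Write $\mathrm{OPT}_k$ for the optimal loss in dimension $k$. Our contributions are as follows.

- We compute an embedding of dimension $2k$ with loss at most $160\,\mathrm{OPT}_k+\eta$, and one of dimension $3k$ with loss at most $(1+\epsilon)\mathrm{OPT}_k+\eta$. For fixed $k,\epsilon,\eta$ and path length, both take nearly linear time. The dependence on $k$ is polynomial.
- We give an explicit spectral quantity $\Psi_k$ with $\mathrm{OPT}_{3k}\le\Psi_k\le\mathrm{OPT}_k$ on every graph.
- For every fixed finite path length, we prove that approximation within $n^{1-\delta}$ is NP-hard in dimension $ck$. This holds unconditionally for $c<4-2\sqrt2$, and for all $c<2$ under the Unique Games Conjecture (UGC).

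## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph with $n=|U|$, $m=|V|$ and non-negative weight matrix $W\in\mathbb R^{n\times m}$. Isolated nodes are allowed. We fix an integer $\tau\ge1$ and weights $\omega(0),\dots,\omega(\tau)\in(0,1]$. This covers the Uniform, truncated Geometric and truncated Poisson weights of [1]. Define

$$H=\sum_{\ell=0}^{\tau}\omega(\ell)(WW^\top)^\ell,\qquad P=HW,\qquad S[i,l]=\frac{H[i,l]}{\sqrt{H[i,i]H[l,l]}}.$$

The matrix $P$ holds the multi-hop heterogeneous proximities (MHP), and $S$ holds the multi-hop homogeneous similarities (MHS). Both $H$ and $S$ are positive definite.

**Notations.** For a matrix $M$, we write $M[i]$ for its $i$-th row and $M_k$ for a best rank-$k$ approximation. Its eigenvalues, in decreasing order, are $\lambda_i(M)$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\|M\|_{\rm off}$ is the Frobenius norm of the off-diagonal part. PSD means positive semidefinite, and $\tilde O$ hides powers of $\log(n+m)$. Running times count exact arithmetic operations. As usual, a dense eigenvalue problem of order $k$, with an associated secular equation, is charged $O(k^3)$.

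### 2.2 The Objective Function

An embedding of dimension $k$ is a pair $\mathbf U\in\mathbb R^{n\times k}$, $\mathbf V\in\mathbb R^{m\times k}$ in which $\mathbf U$ has no zero row. Let $\bar{\mathbf U}$ be $\mathbf U$ with its rows normalized. Since $\|x-y\|^2=2-2x\cdot y$ for unit vectors, the objective [1, Eq. (9)] equals

$$\mathcal L(\mathbf U,\mathbf V)=\frac{\|\mathbf U\mathbf V^\top-P\|_F^2}{nm}+\frac{4\|\bar{\mathbf U}\bar{\mathbf U}^\top-S\|_F^2}{n^2}.\tag{1}$$

Its infimum in dimension $k$ is $\mathrm{OPT}_k$, which is non-increasing in $k$.

### 2.3 Limits of the Eigenvector Solution

The eigenvector solution of dimension $k$ has $\mathbf U^*\mathbf U^{*\top}=H_k$ and $\mathbf V^*=W^\top\mathbf U^*$. With $\sigma=\lambda_{k+1}(H)$, [1, Theorem 3.1] states that its loss is at most

$$\frac{\sigma^2\|W\|_F^2}{nm}+\frac{2}{n^2}\sum_{i\in U}\frac{\sigma^2}{(H[i,i]-\sigma)^2}.\tag{2}$$

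**Proposition 2.1.**¹ *Fix $\tau$ and $\omega$.*

*(i) For every $k$, there is a graph on which $\mathrm{OPT}_k$ exceeds (2).*

*(ii) For every $K\ge2$ and $\eta>0$, there is a graph on which $\mathrm{OPT}_2\le\eta$, while the eigenvector solution of dimension $K$ has loss at least 1.*

¹ All proofs are in Appendix A.

## 3 SOLUTION OVERVIEW

We first need a lower bound on the optimum. For a PSD matrix $M\in\mathbb R^{n\times n}$ of trace at most $n$, define

$$\Phi_k(M)=\sum_{i>k}\lambda_i(M)^2+\frac1k\Big(n-\sum_{i\le k}\lambda_i(M)\Big)^2,\qquad o_k(M)=\min_N\|NN^\top-M\|_F.$$

The minimum is over $N\in\mathbb R^{n\times k}$ with unit rows. Our benchmark is

$$\Psi_k=\frac{\|P-P_k\|_F^2}{nm}+\frac{4\Phi_k(S)}{n^2}.$$

**Lemma 3.1.** *The functions $\sqrt{\Phi_k}$ and $o_k$ are 1-Lipschitz in the Frobenius norm, and $\sqrt{\Phi_k}\le o_k$. Moreover,*

$$\Psi_k\le\frac{\|P-P_k\|_F^2}{nm}+\frac{4o_k(S)^2}{n^2}\le\mathrm{OPT}_k,\qquad \Psi_k\le\frac{\lambda_{k+1}(H)^2\|W\|_F^2}{nm}+\frac4k.$$

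The last bound keeps the first term of (2) and replaces the second by $4/k$. Our algorithm attains $\Psi_k$, up to arbitrarily small error, in dimension $3k$.

**Theorem 3.2.** *Let $1\le k<\min\{n,m\}$ and $\epsilon,\eta\in(0,1)$. With probability at least $0.9$, SplitBE returns, as requested, either*

*(i) an embedding of dimension $2k$ with $\mathcal L\le160\,\mathrm{OPT}_k+\eta$, or*

*(ii) an embedding of dimension $3k$ with $\mathcal L\le(1+\epsilon)\Psi_k+\eta\le(1+\epsilon)\mathrm{OPT}_k+\eta$.*

*Its running time is*

$$\tilde O\Big(\tau(|E|+n+m)\Big(\frac k\epsilon+\min\Big\{n,\frac1{\epsilon\eta}\Big\}\Big)+\frac{nk^2}{\epsilon^{3/2}}\Big),$$

*plus $O(nk^3)$ in case (i).*

Letting $\epsilon,\eta\to0$ gives $\mathrm{OPT}_{3k}\le\Psi_k\le\mathrm{OPT}_k$. The next theorem shows that the dimension in case (i) is essentially the smallest possible.

**Theorem 3.3.** *Fix a finite $\tau\ge1$, the weights $\omega$, and constants $\delta\in(0,1)$ and $c\ge1$. Suppose that either $c<4-2\sqrt2$, or $c<2$ and the UGC holds. Given a graph with rational weights, an integer $k$ and a rational $\xi>0$, it is NP-hard to distinguish*

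$$\mathrm{OPT}_k\le\frac{\xi}{2n^{1-\delta}}\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor ck\rfloor}>\xi.$$

For the weights used in [1], the loss of a rational embedding can be evaluated to high precision in polynomial time. So for these $c$, no polynomial-time algorithm achieves loss $n^{1-\delta}\mathrm{OPT}_k$ in dimension at most $ck$, unless P = NP. A proof of the UGC has been announced [15]; we keep it as an explicit hypothesis.

## 4 A GENERAL SOLUTION: SplitBE

### 4.1 Algorithm

We use one published subroutine, block Krylov iteration [14, Theorems 1 and 7]. Given $M\in\mathbb R^{n\times d}$, $k\le\min\{n,d\}$ and $\epsilon_0\in(0,1)$, it returns $Q\in\mathbb R^{n\times k}$ with orthonormal columns. With probability at least $0.99$,

$$\|M-QQ^\top M\|_F^2\le(1+\epsilon_0)\|M-M_k\|_F^2.\tag{3}$$

It uses $O(k\log d/\sqrt{\epsilon_0})$ products with $M$ or $M^\top$, and $\tilde O(nk^2/\epsilon_0^{3/2})$ other operations.

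**Algorithm 1: SplitBE**

*Input:* $G,\omega,\tau,k,\epsilon,\eta$, and an output dimension $K\in\{2k,3k\}$.

1. Set $\epsilon_0=\epsilon/100$ and $\theta=\sqrt{\epsilon_0\eta}/50$.
2. Compute numbers $d_i$ with $1-\theta\le H[i,i]/d_i\le1$. Define $\tilde S[i,l]=H[i,l]/\sqrt{d_id_l}$ implicitly.
3. Run block Krylov iteration on $P$ to get $Z$, and on $\tilde S$ to get $Q$.
4. Set $X=\tilde SQ(Q^\top\tilde SQ)^{-1/2}$.
5. If $K=2k$, set $\Sigma=X^\top X$ and $A_0=0$. For $i=1,\dots,n$, choose a unit vector $N[i]\in\mathbb R^k$ whose displacement $\Delta_i=(N[i]-X[i])^\top$ minimizes
$$2\Delta_i^\top(A_{i-1}+2\Sigma)\Delta_i+\|\Delta_i\|^4,$$
and set $A_i=A_{i-1}+\Delta_i\Delta_i^\top$.
6. If $K=3k$, set $r_i=1-\|X[i]\|^2$. Draw the rows $Y[i]$ independently and uniformly from $\{\pm\sqrt{r_i}\,e_j:j\le k\}$, and set $N=[X,Y]$. Repeat $\lceil10/\epsilon_0\rceil$ times, and keep the $N$ that minimizes $\|N^\top N\|_F^2-2\operatorname{tr}(N^\top\tilde SN)$.
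7. Return $\mathbf U=[N,\sqrt\theta\,Z]$ and $\mathbf V=[0,P^\top Z/\sqrt\theta]$.

Lines 5 and 6 are two ways to turn the rows of $X$ into unit vectors. Line 5 stays in $k$ dimensions, and steers each correction away from directions already used by $X$ or by earlier corrections. Line 6 spreads the missing length over $k$ new dimensions. Line 7 attaches the MHP factor at a scale that hardly changes the cosines.

### 4.2 Analysis

The first lemma shows that Line 4 is accurate in both Frobenius norm and trace. It follows the argument of Persson, Meyer and Musco [17].

**Lemma 4.1.** *Let $M$ be positive definite with diagonal entries at most 1, and let $Q$ satisfy (3). Put $X=MQ(Q^\top MQ)^{-1/2}$. Then $XX^\top\preceq M$, and*

$$\|M-XX^\top\|_F^2\le(1+\epsilon_0)\sum_{i>k}\lambda_i(M)^2,\qquad n-\|X\|_F^2\le(1+\epsilon_0)\Big(n-\sum_{i\le k}\lambda_i(M)\Big).$$

In particular, the numbers $r_i$ in Line 6 are non-negative. The next two lemmas analyze the two rounding rules.

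**Lemma 4.2.** *For every $X\in\mathbb R^{n\times k}$, Line 5 returns $N$ with $\|NN^\top-XX^\top\|_F\le5.7\,o_k(XX^\top)$, in $O(nk^3)$ time.*

Here $o_k$ is defined by the same minimum for any symmetric matrix.

**Lemma 4.3.** *Suppose that $Q$ satisfies (3) for $\tilde S$ and that Line 2 succeeds. With probability at least $0.99$, Line 6 returns $N$ with $\|NN^\top-\tilde S\|_{\rm off}^2\le(1+\epsilon_0)^3\Phi_k(\tilde S)$.*

**Removing the additive error.** We have $\mathrm{OPT}_k\ge4\lambda_{k+1}(S)^2/n^2$ and $\lambda_{k+1}(S)\ge\omega(0)/\max_iH[i,i]$. The running time in Theorem 3.2 stays bounded as $\eta\to0$. We may therefore compute the diagonal of $H$ exactly and choose $\eta$ far below $\epsilon\,\mathrm{OPT}_k$. The slack in the proof then gives the ratios 160 and $1+\epsilon$ with no additive term, in polynomial time.

**Untruncated Poisson weights.** Let $H_\lambda=e^{-\lambda}e^{\lambda WW^\top}$ and $\rho=\|W\|_2$. Truncation at $\tau\ge2e\lambda\rho^2$ changes $H_\lambda$ by at most $e^{-\lambda}2^{-\tau}$ in spectral norm. All diagonal entries are at least $e^{-\lambda}$, so each entry of $S$ changes by at most $2^{1-\tau}$. Hence $\sqrt{\mathcal L}$ changes by at most $(\rho+4)2^{-\tau}$ for every embedding. Both guarantees thus extend to $H_\lambda$ with

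$$\tau=O\Big(1+\lambda\rho^2+\log\frac{2+\rho}{\epsilon\eta}\Big).$$

Unlike that of GEBE$^p$, our running time then depends on $\lambda\rho^2$.

## 5 A MATCHING LOWER BOUND

Let $\Gamma$ be a loopless digraph on $[p]=\{1,\dots,p\}$. Let $\mathrm{ac}(\Gamma)$ be the largest size of a vertex set that induces an acyclic subgraph. We construct a graph on which a small loss requires dimension $2p-\mathrm{ac}(\Gamma)$, up to an additive 1. Throughout this section $p$ is large, and implicit constants depend only on $\tau$ and $\omega$.

### 5.1 Construction

Fix an integer $b\ge9$, and set

$$R=p^b,\qquad n=p^2R+p,\qquad J=(\tau+1)\big((n+2p)R\big)^{2\tau+1},\qquad m=2p+pJ^2R,\qquad\kappa=R^{-p}.$$

Choose an integer $t$ of polynomial bit length such that

$$\zeta:=\frac{J+\sqrt{nm}}{\omega(\tau)t}\le\frac{\kappa}{18p}.$$

For $u,v\in[p]$, let $a_{uv}=e_u+\kappa_{uv}e_v\in\mathbb R^p$. Here $\kappa_{uu}=0$, $\kappa_{uv}=1$ if $u\to v$ is an arc, and $\kappa_{uv}=\kappa$ otherwise.

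The side $V$ consists of nodes $x_1,\dots,x_p,y_1,\dots,y_p$ and $m-2p$ isolated nodes. The side $U$ consists of *anchors* $z_1,\dots,z_p$ and $R$ *data nodes* of each type $(u,v)\in[p]^2$. There are three kinds of edges.

- A *heavy* edge of weight $t$ joins $z_j$ to $x_j$.
- A *light* edge of weight $t^{1-2\tau}a_{uv}[j]$ joins each node of type $(u,v)$ to $x_j$, whenever this weight is positive.
- A *middle* edge of weight $R$ joins each node of type $(u,v)$ to $y_u$.

The graph can be written down in time polynomial in $p$. Let $\tilde P$ consist of the columns $x_1,\dots,x_p$ of $P$, divided by $\omega(\tau)t$.

**Lemma 5.1.** *Let $i,l$ be data nodes of types $(u,v)$ and $(u',v')$. Then:*

*(i) $S[i,l]=\mathbf 1[u=u']+O(R^{-2})$;*

*(ii) $\|\tilde P[i]-a_{uv}\|_\infty\le J/(\omega(\tau)t)$;*

*(iii) every entry in the columns $y_1,\dots,y_p$ of $P$ is at most $J$.*

### 5.2 Analysis

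Informally, MHP asks the vector of type $(u,v)$ to be the sum of the vectors of types $(u,u)$ and $(v,v)$ whenever $u\to v$. MHS asks it to point along the first summand. So vector lengths must decrease along arcs, which is impossible on a cycle. Each dimension beyond $p$ can exempt one vertex. The small coefficients $\kappa$ prevent an embedding from escaping this argument by using vastly different scales.

**Lemma 5.2.** *If $k\ge2p-\mathrm{ac}(\Gamma)$, then $\mathrm{OPT}_k=O(1/R)$.*

**Lemma 5.3.** *If an embedding of dimension $K$ has loss at most $10^{-6}p^{-6}$, then $K\ge2p-\mathrm{ac}(\Gamma)-1$.*

Theorem 3.3 follows from these lemmas and known hardness results for $\mathrm{ac}(\Gamma)$.

## 6 RELATED WORK

**Bipartite Network Embedding.** The closest work is [1], from which we take the objective and the use of implicit products with $H$. BiNE [8], BiGI [5] and the method of Wu et al. [20] optimize other objectives and give no approximation ratio for (1).

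**Low-Rank Approximation.** Block Krylov methods give relative-error approximations of matrices [14], and have been analyzed for matrix functions [16]. These results do not handle the row normalization in (1). The MHS term alone is the nearest low-rank correlation matrix problem, for which geometric [11] and penalty [9] methods seek stationary points. Those methods do not address its coupling with the MHP term.

**Techniques.** Padding principal components with random coordinates appears in ADAGIO [4], and Line 6 uses the signed hashing of CountSketch [6]. The bound $\sqrt{\Phi_k}\le o_k$ extends Welch's bound [19], which is the case $M=I$. The proof of Lemma 4.2 combines a Procrustes inequality of the kind in [10, Lemma 6] with the greedy analysis of $\ell_2$ load balancing [2]. Acyclic induced subgraphs also bound rank in index coding [3]. The combinatorial hardness that we start from is due to Khot, Minzer and Safra [12, 13] and Svensson [18].

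## 7 CONCLUSION

The GEBE objective admits a constant-factor approximation in twice the target dimension, and a $(1+\epsilon)$-approximation in three times that dimension. For fixed finite path length and under the UGC, no dimension factor below two permits even an $n^{1-\delta}$-approximation. Our results concern the worst-case value of the objective, and we have not evaluated SplitBE on downstream tasks. The hard instances use isolated nodes and weights of very different magnitudes. Hardness for unweighted graphs or untruncated Poisson weights remains open, as does the best ratio in dimension $2k$.

## A PROOFS

**Proof of Proposition 2.1.** (i) Take $k+1$ disjoint stars, each with its center in $V$, $s$ leaves in $U$ and unit weights. Add isolated nodes to $V$. Each block of $H$ is $\omega(0)I+h\mathbf 1\mathbf 1^\top$ with $h\ge\omega(1)$. Thus $\sigma=\omega(0)+hs$ and $H[i,i]=\omega(0)+h$.

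Expression (2) equals $\sigma^2/m+O(1/n)$, which is arbitrarily small if we choose $s$ large and then $m$ large. On the other hand,

$$\lambda_{k+1}(S)=\frac{\omega(0)+hs}{\omega(0)+h}\ge\frac{\omega(1)s}{\omega(0)+\omega(1)}.$$

So $\mathrm{OPT}_k\ge4\lambda_{k+1}(S)^2/n^2$ stays bounded away from zero.

(ii) Take two stars with $s$ leaves in $U$ and edge weight $s$, together with $K$ disjoint edges of weight $s^2$. Join every leaf, with weight $\nu>0$, to the $V$-endpoint of the first of these edges.

For $s\ge2$ and small $\nu$, the top $K$ eigenvectors of $H$ are the Perron vectors of the $K$ components. All $2s$ leaves therefore receive the same normalized vector. As $\nu\to0$, the similarity between leaves of different stars tends to 0. The MHS loss is then at least $8s^2/(2s+K)^2-o(1)$, which exceeds 1 for large $s$.

For comparison, give the leaves of the two stars the vectors $e_1$ and $e_2$. Give the other nodes of $U$ the vector $e_1$, and set $\mathbf V=0$. For small $\nu$, the loss is $O(K/s)+\|P\|_F^2/(nm)$. Choose $s$ large, and then add enough isolated nodes to $V$. ∎

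**Proof of Lemma 3.1.** Let $C$ be PSD with rank at most $k$ and trace $n$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities give

$$\|M-C\|_F^2\ge\sum_{i\le k}\big(\lambda_i(M)-\lambda_i(C)\big)^2+\sum_{i>k}\lambda_i(M)^2\ge\Phi_k(M).$$

Equality is attained by adding the same non-negative amount to each of the $k$ leading eigenvalues of $M_k$. So $\sqrt{\Phi_k}$ is the distance to the set of such $C$, and $o_k$ is the distance to a subset of it. This proves the first assertions. Minimizing the two terms of (1) separately gives the chain ending in $\mathrm{OPT}_k$.

Next, $\|P-P_k\|_F\le\|(H-H_k)W\|_F\le\lambda_{k+1}(H)\|W\|_F$. Put $s=\sum_{i>k}\lambda_i(S)$. Since $\operatorname{tr}S=n$, we have $\lambda_k(S)\le(n-s)/k$. Therefore

$$\Phi_k(S)\le\frac{(n-s)s}{k}+\frac{s^2}{k}\le\frac{n^2}{k}.\qquad∎$$

**Proof of Lemma 4.1.** Write $\hat M=XX^\top=M^{1/2}\Pi M^{1/2}$, where $\Pi$ projects onto the range of $M^{1/2}Q$. Then $0\preceq\hat M\preceq M$ and $\hat MQ=MQ$. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $M$ and $\hat M$. By (3),

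$$\|M\|_F^2-\|\hat M\|_F^2\le\|M\|_F^2-\|MQ\|_F^2\le(1+\epsilon_0)\sum_{i>k}\lambda_i^2.\tag{4}$$

Since $\langle\hat M,M-\hat M\rangle\ge0$, the left side is at least $\|M-\hat M\|_F^2$. This proves the first bound.

We also have $\mu_i\le\lambda_i$, and $\mu_i=0$ for $i>k$. So (4) gives

$$\lambda_k\sum_{i\le k}(\lambda_i-\mu_i)\le\sum_{i\le k}(\lambda_i^2-\mu_i^2)\le\epsilon_0\lambda_k\sum_{i>k}\lambda_i.$$

Divide by $\lambda_k$ and use $\sum_{i>k}\lambda_i\le n-\sum_{i\le k}\lambda_i$. This proves the second bound. ∎

**Proof of Lemma 4.2.** Let $N^*$ attain $o:=o_k(XX^\top)$. After multiplying $N^*$ on the right by an orthogonal matrix, we may assume that $X^\top N^*$ is symmetric and PSD. Put

$$\Delta^*=N^*-X,\quad C=X^\top\Delta^*,\quad A^*=\Delta^{*\top}\Delta^*,\quad g_*=\|A^*\|_F,\quad s_*=\langle\Sigma,A^*\rangle.$$

Then $C$ is symmetric and $\Sigma+C\succeq0$. Expanding the norm gives

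$$o^2=\|\Sigma+2C+A^*\|_F^2+\|\Sigma\|_F^2-2\|\Sigma+C\|_F^2=2\|C\|_F^2+4\langle C,A^*\rangle+g_*^2+2s_*.$$

Subtract the non-negative number $\gamma\langle\Sigma+C,A^*\rangle$, where $\gamma\in[0,2]$, and complete the square in $C$. We obtain

$$o^2\ge\big(1-(4-\gamma)^2/8\big)g_*^2+(2-\gamma)s_*.$$

The choices $\gamma=2$ and $\gamma=3/2$ yield

$$g_*^2\le2o^2,\qquad g_*^2+2s_*\le\tfrac{32}{7}o^2.\tag{5}$$

Now put $g=\|A_n\|_F$ and $s=\langle\Sigma,A_n\rangle$. Line 5 minimizes each increment of the potential $\|A_i\|_F^2+4\langle\Sigma,A_i\rangle$. Compare its choice with the row $\Delta^*[i]$, use $A_{i-1}\preceq A_n$, and sum over $i$:

$$g^2+4s\le2\langle A_n,A^*\rangle+4s_*+\sum_i\|\Delta^*[i]\|^4\le2gg_*+4s_*+g_*^2.$$

The last step uses $\sum_i\|\Delta^*[i]\|^4\le\|\Delta^*\Delta^{*\top}\|_F^2=g_*^2$. By (5), it follows that

$$(g-g_*)^2+4s\le2g_*^2+4s_*\le\tfrac{64}{7}o^2.$$

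With $\Delta=N-X$, we have $NN^\top-XX^\top=X\Delta^\top+\Delta X^\top+\Delta\Delta^\top$. Hence

$$\|NN^\top-XX^\top\|_F\le2\sqrt s+(g-g_*)+g_*\le\Big(\sqrt{128/7}+\sqrt2\Big)o\le5.7\,o.$$

On the unit sphere, $\|\Delta_i\|^2$ is affine in $N[i]$. Each step thus minimizes a quadratic over a sphere. This takes one eigendecomposition of order $k$ and one secular equation [7]. ∎

**Proof of Lemma 4.3.** For $i\ne l$, the product $Y[i]\cdot Y[l]$ has mean zero and second moment $r_ir_l/k$. By Lemma 4.1, one trial satisfies

$$\mathbb E\|NN^\top-\tilde S\|_{\rm off}^2\le\|\tilde S-XX^\top\|_F^2+\frac1k\Big(\sum_ir_i\Big)^2\le(1+\epsilon_0)^2\Phi_k(\tilde S).$$

By Markov's inequality, it meets the claimed bound with probability at least $\epsilon_0/(1+\epsilon_0)$. Some trial therefore does so with probability at least $0.99$. Every trial has unit rows, so the score in Line 6 differs from $\|NN^\top-\tilde S\|_{\rm off}^2$ by a quantity independent of the trial. ∎

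**Proof of Theorem 3.2.** *Line 2.* Let $T=\tau(|E|+n+m)$. A product with $H$, $P$, $P^\top$ or $\tilde S$ costs $O(T)$. We can write $H=BB^\top$, where

$$B=\big[\sqrt{\omega(0)}\,I,\ \sqrt{\omega(1)}\,W,\ \sqrt{\omega(2)}\,WW^\top,\ \sqrt{\omega(3)}\,WW^\top W,\ \dots\big].$$

Horner's rule multiplies $B$ by a vector in $O(T)$ time. For a standard Gaussian vector $g$, the entry $(Bg)[i]$ is centered Gaussian with variance $H[i,i]$.

Average its square over $O(\theta^{-2}\log n)$ samples. By the chi-square tail bound, with probability at least $0.99$ all $n$ averages have relative error at most $\theta/2$. Dividing them by $1-\theta/2$ gives valid numbers $d_i$. If more than $n$ samples are needed, compute the diagonal exactly with $n$ products instead.

The stated running time follows by adding the costs of Lines 2–7. With probability at least $0.9$, all randomized steps succeed, and we assume this below. Then $\tilde S$ is positive definite, has diagonal entries at most 1, and satisfies $\|\tilde S-S\|_F\le\theta n$.

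*Dimension $2k$.* Lemma 4.1 gives $\|\tilde S-XX^\top\|_F\le1.005\,o_k(\tilde S)$. Hence $o_k(XX^\top)\le2.005\,o_k(\tilde S)$. Lemma 4.2 and the triangle inequality give $\|NN^\top-\tilde S\|_F\le12.44\,o_k(\tilde S)$. By Lemma 3.1,

$$\|NN^\top-S\|_F\le12.44\,o_k(S)+14\theta n.$$

*Dimension $3k$.* The matrix $NN^\top-S$ has zero diagonal. Lemmas 4.3 and 3.1 therefore give

$$\|NN^\top-S\|_F\le(1+\epsilon_0)^{3/2}\sqrt{\Phi_k(S)}+3\theta n.$$

*Line 7.* We have $\mathbf U\mathbf V^\top=ZZ^\top P$. By (3), the MHP loss is at most $(1+\epsilon_0)\|P-P_k\|_F^2/(nm)$.

Since $\|Z[i]\|\le1$, the $i$-th row of $\bar{\mathbf U}$ has the form $(c_iN[i],w_i)$, with $1-\theta\le c_i^2\le1$ and $\|w_i\|^2\le\theta$. So $\|\bar{\mathbf U}\bar{\mathbf U}^\top-NN^\top\|_F\le2\theta n$. Finally, for $x\ge0$,

$$\frac4{n^2}(x+16\theta n)^2\le(1+\epsilon_0)\frac{4x^2}{n^2}+\frac{2048\,\theta^2}{\epsilon_0}\le(1+\epsilon_0)\frac{4x^2}{n^2}+\eta.$$

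Apply this to the two bounds above. We have $1.01\cdot12.44^2<156.4$ and $(1+\epsilon_0)^4\le1+\epsilon/2$. Lemma 3.1 now gives both assertions. ∎

**Proof of Lemma 5.1.** Each entry of $H$ or $P$ is a sum over at most $J/R^{2\tau+1}$ walks, each of length at most $2\tau+1$. A walk contributes at most the product of its edge weights. The light edges form the cut between $\{x_j,z_j:j\in[p]\}$ and the other nodes. A walk with at least one light edge and at most $2\tau-1$ heavy edges has weight at most $R^{2\tau+1}$.

(i) The walks from $i$ to $l$ that use only middle edges contribute $\omega(0)\mathbf 1[i=l]+h\mathbf 1[u=u']$, where

$$h=\sum_{\ell=1}^\tau\omega(\ell)R^{2\ell}(pR)^{\ell-1}\ge\omega(1)R^2.$$

Any other walk has at least two light edges and at most $2\tau-2$ heavy edges. Its weight is at most $t^{-2\tau}R^{2\tau}$. These walks contribute at most $J/t\le1$ in total. Normalizing proves (i).

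(ii) Every walk from $i$ to $x_j$ has a light edge. The only one with $2\tau$ heavy edges goes directly to $x_j$ and then alternates between $z_j$ and $x_j$. It contributes $\omega(\tau)t\,a_{uv}[j]$. The remaining walks contribute at most $J$.

(iii) A walk from $U$ to $y_j$ ends with a middle edge. If it has a heavy edge, it also has a light edge, and so has at most $2\tau-1$ heavy edges. In either case its weight is at most $R^{2\tau+1}$. ∎

**Proof of Lemma 5.2.** Let $\mathcal I$ be a largest acyclic set, and let $F=[p]\setminus\mathcal I$. Using a topological order, choose $g_u\in\{R,R^2,\dots,R^p\}$ for $u\in\mathcal I$ so that $g_v\le g_u/R$ for every arc $u\to v$ inside $\mathcal I$. Set $g_u=1$ for $u\in F$.

We use $p+|F|=2p-\mathrm{ac}(\Gamma)$ dimensions. The first $p$ columns of $\mathbf U$ are $\tilde P\operatorname{diag}(g)$. Each $u\in F$ has one further column, equal to $R^{p+1}$ on the data nodes of types $(u,\cdot)$ and zero elsewhere. No row is zero, because every node of $U$ has a neighbor $x_j$. Set $\mathbf V[x_j]=\omega(\tau)t\,e_j/g_j$, and let the other rows of $\mathbf V$ be zero.

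The columns $x_j$ of $P$ are reproduced exactly. By Lemma 5.1(iii), the MHP loss is at most $pJ^2/m\le1/R$.

Consider a data node of type $(u,v)$. By Lemma 5.1(ii), its first $p$ coordinates are within distance 1 of $g_ue_u+\kappa_{uv}g_ve_v$.

- If $u\in\mathcal I$, then $\kappa_{uv}g_v\le g_u/R$ and $g_u\ge R$. The normalized row is within $O(1/R)$ of $e_u$.
- If $u\in F$, the first $p$ coordinates have norm at most $3R^p$. The normalized row is within $O(1/R)$ of the coordinate vector reserved for $u$.

These $p$ limiting directions are orthonormal. By Lemma 5.1(i), pairs of data nodes contribute $O(R^{-2})$ to the MHS loss. Pairs involving an anchor contribute $O(p/n)=O(1/R)$. ∎

**Proof of Lemma 5.3.** *Step 1: representatives.* Let $\xi=10^{-6}p^{-6}$. Choose one data node of each type, independently and uniformly. The expected sum of squared cosine errors, over pairs of distinct types, is at most $n^2\xi/(4R^2)\le p^4\xi$. So some choice has every such error at most $1/(1000p)$.

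Write the chosen rows of $\mathbf U$ as $r_{uv}N_{uv}$, with $r_{uv}>0$ and $\|N_{uv}\|=1$. Abbreviate $r_u=r_{uu}$ and $N_u=N_{uu}$. Lemma 5.1(i) gives

$$\big|N_{uv}\cdot N_{u'v'}-\mathbf 1[u=u']\big|\le\frac1{324p},\qquad\text{so}\qquad\|N_{uv}-N_u\|\le\frac1{\sqrt{162p}}.\tag{6}$$

Define a linear map $\phi:\mathbb R^K\to\mathbb R^p$ by $\phi(x)[j]=x\cdot\mathbf V[x_j]/(\omega(\tau)t)$. Since the loss is at most 1, each entry of $\mathbf U\mathbf V^\top-P$ has magnitude at most $\sqrt{nm}$. By Lemma 5.1(ii),

$$\|\phi(r_{uv}N_{uv})-a_{uv}\|_\infty\le\zeta.\tag{7}$$

Taking $v=u$ and using $p\zeta<1$, we see that $\phi$ is onto. Its kernel has dimension $K-p$.

*Step 2: removing the kernel.* By (6), the Gram matrix of $N_1,\dots,N_p$ has smallest eigenvalue at least $1/2$. So there is a linear map $\pi:\mathbb R^K\to\mathbb R^p$ with $\pi(N_u)=e_u$ and $\|\pi\|_2\le\sqrt2$.

Take a basis matrix of $\pi(\ker\phi)$, and choose a square submatrix of full order with the largest absolute determinant. Let $F\subseteq[p]$ be its coordinate set, so $|F|\le K-p$. By Cramer's rule, $\pi(\ker\phi)$ has a basis $(q_w)_{w\in F}$ with $\|q_w\|_\infty\le1$ and $q_w[w']=\mathbf 1[w=w']$ for $w'\in F$.

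Let $\mathcal I=[p]\setminus F$. If $\mathcal I$ is empty, then $K\ge2p$ and we are done. Otherwise define $\psi:\mathbb R^K\to\mathbb R^{\mathcal I}$ by

$$\psi(x)=\Big(\pi(x)-\sum_{w\in F}\pi(x)[w]\,q_w\Big)\Big|_{\mathcal I}.$$

Then $\psi(N_u)=e_u$ for $u\in\mathcal I$, and $\|\psi(x)\|_\infty\le\|\pi(x)\|_1\le\sqrt{2p}\,\|x\|$. Also, $\psi$ vanishes on $\ker\phi$. Hence $\psi=\chi\circ\phi$ for a linear map $\chi$. Put

$$f_v=\chi(e_v),\qquad\mu=\max_{v\in[p]}\|f_v\|_\infty>0,\qquad\beta=2p\zeta\mu\le\kappa\mu/9.$$

*Step 3: an inequality between lengths.* Let $u\in\mathcal I$. Applying $\chi$ to (7) with $v=u$ gives

$$\|f_u-r_ue_u\|_\infty\le\beta/2.\tag{8}$$

For $v\ne u$, put $y=r_{uv}\psi(N_{uv})$. Applying $\chi$ to (7) again and using (8), we get

$$\|y-r_ue_u-\kappa_{uv}f_v\|_\infty\le\beta.$$

By (6), $\|\psi(N_{uv})-e_u\|_\infty\le1/9$. Thus $8|y[w]|\le y[u]$ for every $w\in\mathcal I\setminus\{u\}$. Combining the last two facts gives

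$$8\kappa_{uv}|f_v[w]|\le r_u+\kappa_{uv}|f_v[u]|+9\beta.\tag{9}$$

*Step 4: an acyclic set.* Choose $v^*\in[p]$ and $w^*\in\mathcal I$ with $|f_{v^*}[w^*]|=\mu$. Let $\mathcal I'=\mathcal I\setminus\{w^*\}$.

For $u\in\mathcal I'$, (8) gives $|f_u[w^*]|<\mu$, so $u\ne v^*$. We may therefore apply (9) with $v=v^*$ and $w=w^*$:

$$r_u\ge7\kappa\mu-9\beta\ge54\beta.$$

Now let $u\to v$ be an arc inside $\mathcal I'$. Apply (9) with $w=v$, and bound $f_v$ by (8). This gives

$$8r_v\le r_u+18\beta\le2r_u.$$

The positive numbers $r_u$ thus decrease strictly along the arcs inside $\mathcal I'$, so $\mathcal I'$ is acyclic. Consequently $\mathrm{ac}(\Gamma)\ge p-|F|-1\ge2p-K-1$. ∎

**Proof of Theorem 3.3.** We use two published results. Each holds for every constant $\epsilon>0$.

- It is NP-hard to distinguish $p$-vertex graphs with an independent set of size at least $(1-1/\sqrt2-\epsilon)p$ from those with none larger than $\epsilon p$ [12, 13]. Replacing each edge by two opposite arcs turns the independence number into $\mathrm{ac}(\Gamma)$.
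- Under the UGC, it is NP-hard to distinguish $\mathrm{ac}(\Gamma)\ge(1-\epsilon)p$ from $\mathrm{ac}(\Gamma)\le\epsilon p$ [18, Theorem 1.1].

In the second result we may assume that there are no loops. Reject if more than $\epsilon p$ vertices have loops, and otherwise delete those vertices and adjust $\epsilon$.

Under either hypothesis of the theorem, there are thus rational constants $\alpha_1>\alpha_0$ with $c(2-\alpha_1)<2-\alpha_0$, such that distinguishing $\mathrm{ac}(\Gamma)\ge\alpha_1p$ from $\mathrm{ac}(\Gamma)\le\alpha_0p$ is NP-hard. For the first hypothesis, note that $2/(1+1/\sqrt2)=4-2\sqrt2$.

Apply the construction of Section 5.1 with $b=\lceil9/\delta\rceil$. Set $k=\lfloor(2-\alpha_1)p\rfloor$ and $\xi=10^{-6}p^{-6}/2$.

If $\mathrm{ac}(\Gamma)\ge\alpha_1p$, then $k\ge2p-\mathrm{ac}(\Gamma)$. Lemma 5.2 and $n\le2p^{b+2}$ give

$$n^{1-\delta}\mathrm{OPT}_k=O\big(p^{2-\delta(b+2)}\big)=O(p^{-7}),$$

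which is at most $\xi/2$ for large $p$.

If $\mathrm{ac}(\Gamma)\le\alpha_0p$, then $\lfloor ck\rfloor\le2p-\mathrm{ac}(\Gamma)-2$ for large $p$. Lemma 5.3 gives $\mathrm{OPT}_{\lfloor ck\rfloor}\ge2\xi>\xi$. ∎
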